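# Feedback Can Hide Relational Causal Structure at Every Hop Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn causal models from relational data examine each entity together with its neighbors, up to a fixed number of hops. Ahsan, Arbour and Zheleva (2023) extended the guarantees of the RCD algorithm to cyclic models that have an acyclification within the model's hop threshold, and proposed a larger threshold as the way to go further. We show that no fixed threshold suffices in general, for RCD or for any other nonparametric method. We study models over one many-to-many relationship in which a DAG connects the $n$ attributes of each entity and every attribute also feeds back across the relationship. For each DAG we construct σ-faithful, causally sufficient, uniquely solvable mechanisms with infinite-dimensional values. On every connected skeleton, the joint distribution of all entities but one depends only on which pairs of attributes have a common ancestor. For this family, neighborhoods smaller than the radius of the skeleton therefore reveal the marginal dependence graph and nothing else, while neighborhoods of that radius reveal the Markov equivalence class. When only some attributes have feedback, we characterize the pairs that bounded-hop independence tests can separate.

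## 1 Introduction

Relational causal models describe populations of interacting units, such as users and the posts they react to. Discovery algorithms for these models look only a bounded number of hops away from each unit. In an acyclic model this is natural, since a variable is screened off from its non-descendants by its parents, and the parents are nearby.

Mutual influence changes the picture. If sentiment drives engagement and engagement drives sentiment, one pair of dependencies ties an entire network into a single feedback system. It is then unclear how far an algorithm has to look.

Ahsan, Arbour and Zheleva (2023) showed how to retain the RCD algorithm of Maier et al. (2013) when the model has a *relational acyclification* within its own hop threshold $h$. For other models they proposed searching up to $\lfloor (2+l^c)/2\rfloor h$ hops, where $l^c$ is the length of the longest cycle of dependencies, and left the analysis open.

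In this work we prove a lower bound that applies to every hop threshold and every algorithm, and we show that it is tight. Our models have $h=l^c=2$, so the proposed threshold is four. A DAG $D$ connects the $n$ attributes within each entity, and attributes feed back across one many-to-many relationship. We allow arbitrary measurable mechanisms.

- **Identical distributions.** Suppose every attribute has feedback. There are σ-faithful mechanisms for which, once a single entity of a connected skeleton is left out, the distribution of all remaining data depends only on the marginal dependence graph of $D$ (Theorem 1). As many as $2^{\binom{n-1}{2}}$ Markov inequivalent models become indistinguishable, although every edge has a large causal effect.
- **The exact threshold.** For the same family, any threshold below the radius of the skeleton is worth exactly as much as threshold zero. At the radius, the Markov equivalence class of $D$ is identifiable (Corollary 1).
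- **Partial feedback.** When only some attributes have feedback, we determine which pairs bounded-hop tests can separate (Proposition 4). Two attributes with feedback can create a spurious adjacency, and one cannot.

The idea is that a feedback loop can compute the parity of bits held throughout the network without exposing any partial result. Each observed attribute can then carry latent variables of its own.

## 2 Related Work

Maier et al. (2013) introduced RCD for acyclic, causally sufficient models. Lee and Honavar (2015) found gaps in the abstract ground graphs on which it relies, and later gave a complete algorithm under path semantics (Lee and Honavar 2016). Negro et al. (2025) allow latent confounders but keep acyclicity. Ejaz and Bareinboim (2026) prove impossibility results for transferring distributions and identifying effects in relational models with acyclic ground graphs.

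Spirtes (1995) observed that nonlinear feedback creates dependences that d-separation misses. Forré and Mooij (2017) captured them with σ-separation, and Mooij and Claassen (2020) showed that PC and FCI remain sound and complete under it. Oh, Han and Park (2026) give sample-size lower bounds for linear cyclic models. Our obstruction persists with exact distributions.

Ahsan, Arbour and Zheleva (2022) defined relational σ-separation. Their subsequent paper (2023) is the closest work. It contains a model on which RCD misorients an edge, which leaves open whether a larger threshold or another algorithm would succeed. Our models violate its acyclification assumption, so our results concern how far its main theorem can be extended.

Shalizi and Thomas (2011) showed that latent homophily confounds contagion. Our models have no latent attributes. The confounding comes from outside the observed window, as it does for finite windows of time series (Gerhardus 2024). DAGs with a common marginal dependence graph were studied by Pearl and Wermuth (1994) and Textor, Idelberger and Liśkiewicz (2015).

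Our construction borrows three standard ideas: splitting a secret bit into parity shares (Chaum 1988), learning a network by flooding identifiers (Linial 1992), and witnessing d-connections by parity mechanisms (Geiger, Verma and Pearl 1990).

## 3 Preliminaries

### 3.1 Cyclic Graphical Causal Models

We write $An(i)$ for the ancestors of $i$, including $i$. An *acyclification* of a directed graph replaces each strongly connected component by a complete DAG. It also replaces each edge $x\to y$ between components by edges from $x$ to every member of the component of $y$.

A walk in a DAG is *open given $Z$* if every collider on it lies in $Z$ and every other occurrence of a vertex lies outside $Z$. Two vertices are d-connected exactly when an open walk joins them (Shachter 1998).

**Proposition 1** (Forré and Mooij 2017; Mooij and Claassen 2020). *σ-separation in a directed graph coincides with d-separation in any of its acyclifications.*

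A structural causal model is *simple* if every subset of its equations has a unique measurable solution, given the noise and the values of the remaining variables.

**Proposition 2** (Forré and Mooij 2017; Bongers et al. 2021). *Consider a simple structural causal model with standard Borel values and an independent noise variable for each equation. In any directed graph that contains its functional dependencies, σ-separation implies conditional independence.*

The model is *σ-faithful* to the graph if the converse also holds.

### 3.2 Relational Causal Models

A *schema* lists entity types, relationship types and attributes. A *skeleton* $s$ instantiates it as a finite graph of items, in which each relationship is adjacent to its entities. One hop is one edge of this graph.

A *relational variable* such as $[A,AB,B].Y$ denotes the instances of $Y$ reached from a base item along the given path. Traversals do not revisit items. Our results hold under both standard versions of this rule, bridge burning and path semantics.

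A model's dependencies unroll on $s$ into a *ground graph*. A *parameterization* gives each attribute one mechanism and one noise distribution, shared by all instances and all skeletons. Mechanisms receive the values of neighbors without any order. Noise is independent across instances, so the model is causally sufficient.

A *relational σ-separation* is a statement about finite sets of relational variables that holds as a σ-separation for every skeleton and base item (Ahsan, Arbour and Zheleva 2022).

### 3.3 Discovery with a Hop Threshold

The *$H$-window* of an item consists of all attributes of all entities within $H$ hops of it. The *radius* $\operatorname{rad}(s)$ is the least $H$ for which some window contains every entity.

**Definition 1.** An *$H$-local learner* is any procedure whose input is the skeleton and the exact joint distribution of each $H$-window.

This covers RCD with perfect tests on relational variables of at most $H$ hops, with any aggregation functions. It also covers any method that optimizes population scores computed from such variables.

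## 4 Relational Causal Discovery with Feedback

Take entity types $A$ and $B$ with one many-to-many relationship $AB$. Type $A$ has attributes $X_1,\dots,X_n$ and type $B$ has attributes $Y_1,\dots,Y_n$.

**Definition 2.** For a DAG $D$ on $[n]=\{1,\dots,n\}$ and a set $F\subseteq[n]$, the model $\mathcal M_{D,F}$ has the dependencies

1. $[A].X_i\to[A].X_j$ and $[B].Y_i\to[B].Y_j$, for each edge $i\to j$ of $D$;
2. $[A,AB,B].Y_i\to[A].X_i$ and $[B,AB,A].X_i\to[B].Y_i$, for each $i\in F$.

We write $\mathcal M_D$ when $F=[n]$.

Unless stated otherwise, skeletons are connected and have $N\ge2$ entities. We write $u\sim v$ when a relationship joins entities $u$ and $v$. We treat $X_i$ and $Y_i$ as a single attribute $i$, whose instance at $v$ is the ground variable $(i,v)$. The *column* $C_i$ is the set of all $N$ instances of attribute $i$.

The nontrivial strongly connected components of the ground graph are the columns $C_k$ with $k\in F$. An acyclification therefore has the following edges:

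- a complete DAG on each column $C_k$ with $k\in F$;
- $(i,u)\to(k,v)$ for all $u,v$, when $i\to k$ in $D$ and $k\in F$;
- $(i,v)\to(k,v)$ for all $v$, when $i\to k$ in $D$ and $k\notin F$.

The *marginal dependence graph* $\operatorname{Dep}(D)$ joins two attributes when they have a common ancestor in $D$. This is exactly when $(i,v)$ and $(j,v)$ are σ-connected given the empty set.

**Problem 1.** Given $s$ and $H$, which features of $D$ can an $H$-local learner determine, for all $D$ and all simple σ-faithful parameterizations of $\mathcal M_D$?

### 4.1 Conditioning on Complete Columns

**Proposition 3.** *Let $i\ne j$ lie outside $K\subseteq[n]$. In the ground graph of $\mathcal M_D$, the set $\bigcup_{k\in K}C_k$ σ-separates $C_i$ from $C_j$ if and only if $K$ d-separates $i$ from $j$ in $D$.*

*Proof.* An open walk in $D$ can be copied at any one entity. Conversely, take an open walk in an acyclification and split it into maximal runs within one column. A run in a column of $K$ consists of colliders, so it is a single collider. Any other run contains no collider, so arrows do not enter it from both sides. Contracting the runs gives an open walk in $D$. ∎

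Under σ-faithfulness, the complete distribution thus determines the Markov equivalence class of $D$.

### 4.2 A Counterexample

Let $D$ be the fork $2\leftarrow1\to3$. By Proposition 3, $C_1$ separates $(2,u)$ from $(3,u)$. Now let $Z$ contain no variable of some entity $w\ne u$. In an acyclification that puts $w$ first in every column, the walk

$$(2,u)\leftarrow(2,w)\leftarrow(1,w)\to(3,w)\to(3,u)$$

is open given $Z$. Hence no test with a threshold below the radius removes the edge between attributes 2 and 3.

This example only defeats independence tests. A learner might still find the answer in other features of the window distributions. The next section rules that out.

## 5 Hiding Causal Structure in Feedback Loops

### 5.1 Parity Loops

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|y\|$ be the distance from $y$ to $0$. Put $\chi(y)=1$ on $[0,\frac12)$ and $\chi(y)=-1$ on $[\frac12,1)$, so that $\chi$ is the derivative of $\|\cdot\|$ almost everywhere. All densities are taken with respect to the uniform product measure.

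**Lemma 1.** *Let $L\ge2$ and $0<\rho<1$. Fix signs $\theta_1,\dots,\theta_L$ with product $\theta$, and let $\epsilon_0,\dots,\epsilon_{L-1}$ be independent and uniform on $\mathbb T$. The system*

$$
\begin{aligned}
y_1&=-\theta_1\rho\|y_0\|+\epsilon_1,\\
y_t&=\theta_t\,y_{t-1}+\epsilon_t\qquad(2\le t<L),\\
y_0&=\theta_L\,y_{L-1}+\epsilon_0
\end{aligned}\tag{1}
$$

*has a unique solution, whose joint density is $1+\rho\,\theta\,\chi(y_0)$.*

*Proof.* Substituting around the loop gives

$$y_0+\theta\rho\|y_0\|=\eta,\qquad \eta=\epsilon_0+\sum_{t=1}^{L-1}\theta_{t+1}\cdots\theta_L\,\epsilon_t .$$

The left side is a homeomorphism of $\mathbb T$ with derivative $1+\rho\theta\chi(y_0)>0$. Since $\eta$ is uniform, $y_0$ is unique and has this derivative as its density. Moreover, $\eta$ is independent of $(\epsilon_1,\dots,\epsilon_{L-1})$. Given $y_0$, each of $y_1,\dots,y_{L-1}$ is therefore uniform given its predecessors. ∎

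The sign of $y_0$ is a noisy copy of the product of all the signs. The other angles carry no information about them.

### 5.2 The Mechanisms

We now define a parameterization $\Theta_D$ of $\mathcal M_D$. Each value has a *map part*, which lets the entities agree on a route, and an *angle part*, which runs parity loops along that route.

**Map part.** The variable $(i,v)$ holds an identifier $\iota_{i,v}$, drawn uniformly from $[0,1]$, and the finite sets

$$E^0_{i,v}=\{\{\iota_{i,v},\iota_{i,u}\}:u\sim v\},\qquad E^{t+1}_{i,v}=E^t_{i,v}\cup\bigcup_{u\sim v}E^t_{i,u}\quad(t\ge0).$$

Almost surely the identifiers are distinct. Then $\bigcup_tE^t_{i,v}$ is a copy of the graph of entities, labeled by the identifiers of column $i$. The value of $(i,v)$ determines this labeled graph and the *rank* of its own identifier, a number in $[N]$. The map part does not involve $D$.

**Definition 3.** A *zigzag* in $D$ is a path on positions $0,\dots,m$, with $m\ge2$, together with labels $\lambda_0,\dots,\lambda_m\in[n]$ and an orientation of each edge, such that

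1. each arrow $p'\to p$ has $\lambda_{p'}=\lambda_p$, or $\lambda_{p'}\to\lambda_p$ in $D$;
2. positions $0$ and $m$ are sinks.

A *sink* has no outgoing arrow and a *source* has no incoming arrow. The *trace* of a zigzag is the sequence of labels of its sinks.

Between consecutive sinks there is exactly one source, whose label is a common ancestor of theirs. Conversely, directed paths from common ancestors can be joined into a zigzag, using an arrow between equal labels in place of any path of length zero. So a sequence $c=(c_0,\dots,c_r)$ with $r\ge1$ is a trace exactly when consecutive entries are equal or adjacent in $\operatorname{Dep}(D)$. In particular,

$$\text{the set of traces depends only on }\operatorname{Dep}(D).\tag{2}$$

For each trace $c$, fix a surjection $q\mapsto\pi_D(c,q)$ from $\mathbb N=\{1,2,\dots\}$ onto the zigzags of $D$ with trace $c$.

**Angle part.** A *circuit* is a triple $(c,\ell,q)$ with $c\in[n]^{r+1}$, $\ell\in\mathbb N^{r+1}$, $r\ge1$ and $q\in\mathbb N$. Each circuit owns *output channels* numbered $0,\dots,r$ and *inner channels* numbered $1,2,\dots$. In every channel, every ground variable holds angles in $\mathbb T$ indexed by $t=0,1,\dots$. This state space is standard Borel and does not depend on $D$.

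Each angle has its own uniform noise, and equals that noise unless specified below. A circuit is *active* if $c$ is a trace. In that case, consider the zigzag $\pi_D(c,q)$ and make the following assignments within column $\lambda_p$ for each position $p$.

- If $p$ is sink number $k$, counting from $0$, it uses output channel $k$. Its *host* $v_p$ is the entity of rank $\min(\ell_k,N)$, and we set $S_p=\{v_p\}$.
- Otherwise $p$ uses inner channel $p$. Its host $v_p$ is the entity of rank $1$, and $S_p$ is the set of all entities.

The *share* $\xi_p(v)$ is $\chi$ applied to angle $0$ of this channel in the variable $(\lambda_p,v)$. The *bit* of $p$ is

$$\beta_p=\prod_{v\in S_p}\xi_p(v).$$

Let $e$ be the number of positions that are not sources, and put $\rho=2^{-1/e}$. Each such position $p$ runs one parity loop. Its local sign at entity $v$ is

$$\theta_p(v)=\prod_{p'\to p}\xi_{p'}(v)\times\begin{cases}\xi_p(v)&v\in S_p\setminus\{v_p\},\\ 1&\text{otherwise.}\end{cases}$$

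Let $v_p=w_0,w_1,\dots,w_L=v_p$ be the closed depth-first traversal of the entities, with choices made by rank. Here $L=2(N-1)$. Impose the equations (1), where $y_t$ is angle $t$ of the channel of $p$ in the variable $(\lambda_p,w_t)$. Take $\theta_t=\theta_p(w_t)$ if $t$ is the first index in $\{1,\dots,L\}$ at which the traversal is at $w_t$, and $\theta_t=1$ otherwise.

These rules are valid relational mechanisms. A variable computes the traversal from its map part, and recognizes the neighbor it must read by that neighbor's identifier. Each share it needs belongs either to a parent in $D$ at the same entity or to the variable itself. Its own shares are evaluated first, following the arrows of the zigzag.

Two conventions cover inconsistent inputs. If a map part does not describe a finite connected graph with at least two vertices, including its own identifier, all angles of that variable equal their noise. If a required neighbor is not uniquely identified, the angle read from it is taken to be $0$.

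### 5.3 Indistinguishability of σ-Faithful Models

**Lemma 2.** *The ground structural causal model of $\Theta_D$ is simple.*

*Proof.* Fix the noise and arbitrary values outside some set of ground variables. The map parts inside the set are determined by induction on $t$. We then solve each circuit one position at a time, following the arrows.

In the current channel, the local signs are determined by earlier channels and by noise. Only finitely many angles remain. Each is a 1-Lipschitz function of at most one other angle.

An angle of index $t\ge1$ reads one of index $t-1$, and an angle of index $0$ reads one of positive index. Every cycle of such readings therefore includes an angle of index $1$, whose equation is $\rho$-Lipschitz. By the contraction principle, each cycle has a unique solution. The other angles follow by substitution. The solution is a limit of measurable iterates, so it is measurable. ∎

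**Lemma 3.** *Condition on all identifiers. Distinct circuits are independent, and the angles of an inactive circuit are independent and uniform. In an active circuit, let $O$ be a set of angles that omits, for each non-sink position, the angle defining at least one of its shares. The density of $O$ is*

$$1+\tfrac12\prod_{p\text{ a sink}}\beta_p$$

*if $O$ contains the angle defining $\beta_p$ for every sink $p$. Otherwise the density is $1$.*

*Proof.* Circuits use disjoint channels and disjoint noise, which gives the first sentence. In an active circuit, define for each non-source position

$$\gamma_p=\beta_p\prod_{p'\to p}\beta_{p'} .$$

The tail of an arrow is not a sink, so its bit is a product over all entities. Hence $\xi_p(v_p)\prod_v\theta_p(v)=\gamma_p$.

Condition on the earlier channels and on the angles of the current channel that are not on the loop. Lemma 1 gives the loop the density $1+\rho\gamma_p$. The whole circuit therefore has density

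$$\prod_p(1+\rho\gamma_p)=\sum_Q\rho^{|Q|}\prod_{p\in Q}\gamma_p,$$

where $Q$ ranges over sets of non-source positions.

The bit of a sink occurs only in its own factor $\gamma_p$. The bit of any other position occurs in exactly two factors. For a source these belong to its two children, and otherwise they belong to the position and its child.

Every non-sink bit contains a share that is integrated out, and that share occurs in no other bit. A term thus survives only if $Q$ contains both or neither of the two factors of each non-sink bit.

Successive non-source positions along the zigzag are either adjacent or separated by one source. In both cases their factors have a non-sink bit in common. So $Q$ is empty or contains all $e$ positions. The latter term is $\rho^e=\frac12$ times the product of the sink bits, and it integrates to zero if any of their angles is omitted. ∎

**Theorem 1.** *On every connected skeleton with at least two entities, the parameterizations $\Theta_D$ of $\mathcal M_D$ have the following properties.*

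1. *They are simple and causally sufficient.*
2. *They are σ-faithful to their ground graphs.*
3. *If $\operatorname{Dep}(D)=\operatorname{Dep}(D')$, then $\Theta_D$ and $\Theta_{D'}$ give the same joint distribution to every set of ground variables that contains no complete column.*
4. *If $i\to j$ is an edge of $D$, there are two interventions on $C_i$, differing at one entity, under which the distributions of each variable $(j,v)$ are at total variation distance at least $2^{-1/2}$.*

*Proof.* Part 1 follows from Lemma 2 and the independence of the noise.

*Part 2.* It suffices to show that distinct ground variables $a,b\notin Z$ are dependent given $Z$ whenever they are σ-connected given $Z$. Take an open walk from $a$ to $b$ in an acyclification, and label each position by its column. Add a new position at each end, with the same label as the old endpoint and an arrow pointing into the new position. The result is a zigzag.

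Its sinks are the two new positions and the colliders of the walk. Every other position comes from a variable outside $Z$. Hence

$$\text{no non-sink position has its column contained in }Z.\tag{3}$$

Let $z_0=a$ and $z_r=b$, and let $z_1,\dots,z_{r-1}\in Z$ be the colliders in order, with repetitions allowed. Fix any ordering of the entities, and let $\ell_k$ be the place of the entity of $z_k$ in that ordering. The event $\mathcal E$ that every $z_k$ has rank $\ell_k$ has positive probability. Choose the circuit with these ranks and this zigzag, and define

$$g_k=\mathbf 1[z_k\text{ has rank }\ell_k]\cdot\chi(\text{angle }0\text{ of output channel }k\text{ in }z_k).$$

Each $g_k$ is a function of the value of $z_k$. Let $I$ indicate that no member of $Z$ in the column of $b$ has rank $\ell_r$. Then $g=I\prod_{0<k<r}g_k$ is a function of $Z$, and $I=1$ on $\mathcal E$. Applying Lemma 3 to the $r+1$ output angles gives

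$$\mathbb E[g_0\,g_r\,g]=\tfrac12\Pr(\mathcal E)>0.\tag{4}$$

Now fix identifiers for which $I=1$ and $a$ has rank $\ell_0$. Let $O$ consist of all angles of this circuit held by $Z$, together with the one angle used in $g_0$. By (3), Lemma 3 applies to $O$. Since $I=1$, the host of the last sink is outside $Z$, so $O$ has density $1$.

The angle used in $g_0$ is thus uniform given $Z$ and the identifiers. If $a$ has another rank, then $g_0=0$. It follows that $I\cdot\mathbb E[g_0\mid Z]=0$. If $a$ and $b$ were independent given $Z$, we would have

$$\mathbb E[g_0\,g_r\,g]=\mathbb E\big[\,\mathbb E[g_0\mid Z]\;\mathbb E[g_r\mid Z]\;g\,\big]=0,$$

contradicting (4).

*Part 3.* The identifiers and map parts have the same distribution in both models, so condition on them. By (2), the same circuits are active. A set with no complete column omits a share of every non-sink position, so Lemma 3 applies to each active circuit. The resulting density involves only the output channels and their hosts. These are determined by the circuit and the identifiers, whichever zigzag is used.

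*Part 4.* Consider the zigzag $0\leftarrow1\to2$ with labels $i,i,j$, for which $\rho=2^{-1/2}$. For each $x\in[N]$, choose a circuit with this zigzag and ranks $(1,x)$.

In the first intervention, set all angles in $C_i$ to $0$. In the second, change the angles of one entity to $\frac12$. Use the same arbitrary map parts in both. The source bit $\beta_1$ is then $1$ in the first case and $-1$ in the second.

From the value of $(j,v)$, read its rank $x$ and then its share in output channel $1$ of the circuit chosen for $x$. By Lemma 1, this $\pm1$-valued statistic has mean $\rho$ under the first intervention and $-\rho$ under the second. ∎

### 5.4 Minimum Hop Threshold for Discovery

We can now answer Problem 1.

**Corollary 1.** *Fix a connected skeleton $s$ with at least two entities. Consider all models $\mathcal M_D$ with all their simple σ-faithful parameterizations.*

1. *If $0\le H<\operatorname{rad}(s)$, an $H$-local learner can determine a feature of $D$ if and only if that feature is a function of $\operatorname{Dep}(D)$.*
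2. *If $H\ge\operatorname{rad}(s)$, an $H$-local learner can determine the Markov equivalence class of $D$.*

*Proof.* Marginal independence tests within one entity determine $\operatorname{Dep}(D)$. Below the radius, every window omits an entity and so contains no complete column. By Theorem 1, the learner receives identical input from $\Theta_D$ and $\Theta_{D'}$ whenever $\operatorname{Dep}(D)=\operatorname{Dep}(D')$. From the radius on, some window contains all variables, and Proposition 3 applies. ∎

To see how much is lost, make attribute $1$ a parent of all the others. Add any set of edges $i\to j$ with $2\le i<j\le n$. These $2^{\binom{n-1}{2}}$ DAGs have different adjacencies, so by Proposition 3 their ground graphs are pairwise σ-Markov inequivalent. All have a complete marginal dependence graph, so the parameterizations $\Theta_D$ give them identical window distributions below the radius.

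Directions are lost too. For $n\ge4$, keep attribute $1$ as a common parent and add either $2\to3\leftarrow4$ or $3\to2\leftarrow4$. The complete distribution identifies $2\to3$ in the first model and $3\to2$ in the second. No learner working below the radius can tell which is correct.

A ring of $N$ entities, with $N\ge4$ even, has radius $N-1$. It also meets the assumption of Ahsan, Arbour and Zheleva (2023) that every entity has degree above one. For $n\ge3$, recovering the Markov equivalence class on this ring requires $N-1$ hops, whereas $\lfloor(2+l^c)/2\rfloor h=4$. The length of a cycle of dependencies does not bound the extent of the strongly connected component that it generates.

The same loss occurs for the relational oracle, which quantifies over all skeletons.

**Corollary 2.** *The models $\mathcal M_D$ and $\mathcal M_{D'}$ entail the same relational σ-separations, with no limit on hops, if and only if $\operatorname{Dep}(D)=\operatorname{Dep}(D')$. This remains true if skeletons are required to have minimum entity degree two.*

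*Proof.* The marginal statements about $[A].X_i$ and $[A].X_j$ determine $\operatorname{Dep}(D)$.

Conversely, suppose the marginal dependence graphs agree and a statement fails for $\mathcal M_D$ on some skeleton. We may restrict to the component of the base item. If the failure comes from an overlap between the two tested sets, it also occurs for $\mathcal M_{D'}$. Otherwise an acyclification has an open walk between distinct members $a,b$ of those sets.

Attach to one entity a path that ends in a cycle of four entities. Make the path long enough that some entity is beyond the reach of every variable in the statement. The minimum degree condition is preserved.

A traversal that enters the new piece could leave only through the entity where it is attached, which has already been visited. So every relational variable reaches the same old items as before, and the walk stays open given the enlarged conditioning set $Z$.

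By Theorem 1(2), $a$ and $b$ are dependent given $Z$ under $\Theta_D$. These variables omit an entity, so Theorem 1(3) makes them dependent under $\Theta_{D'}$. By Proposition 2, the statement fails for $\mathcal M_{D'}$. Exchanging $D$ and $D'$ completes the proof. ∎

Corollary 2 is purely graphical. It limits every algorithm that uses this oracle, whatever mechanisms generate the data.

### 5.5 Identification of Relational (Non-)Adjacencies

Finally, we allow an arbitrary set $F$ of attributes with feedback.

**Proposition 4.** *Let $i\ne j$ be non-adjacent in $D$, and let $u$ be an entity. Consider the following conditions, in either order of $i$ and $j$:*

- *(a) $i,j\in F$, and they have a common ancestor;*
- *(b) $j\in F$, and $i$ has a child in $F\cap An(j)$.*

*If one of them holds, then in the ground graph of $\mathcal M_{D,F}$ no set that omits an entity σ-separates $(i,u)$ from $(j,u)$. Otherwise, a set of variables of $u$ alone σ-separates them.*

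*Proof.* Let $Z$ omit the entity $w$, and use an acyclification in which $w$ is first in every column of $F$.

Under (a), copy at $w$ the directed paths from a common ancestor to $i$ and $j$. If $u\ne w$, append the edges $(i,w)\to(i,u)$ and $(j,w)\to(j,u)$. Under (b), with child $k$, take $(i,u)\to(k,w)\to\dots\to(j,w)$, followed by $(j,w)\to(j,u)$ if $u\ne w$. In both cases the walk has no collider and all its interior vertices belong to $w$, so it is open.

Suppose now that neither condition holds. If $i,j\in F$, they have no common ancestor and the empty set separates them. If exactly one is in $F$, call it $j$. If neither is, name them so that $i\notin An(j)$. In both of these cases, $i\notin F$ and $i$ has no child in $F\cap An(j)$.

Restrict an acyclification to the columns of $An(i)\cup An(j)$. This set is closed under ancestors, so d-separations within it are unchanged. The remaining children of $i$ lie in $An(j)\setminus F$. Hence the parents of $(i,u)$, its children, and their other parents all belong to the entity $u$.

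These variables form the Markov blanket of $(i,u)$ in the restricted DAG. The blanket does not contain $(j,u)$, because $j$ is not adjacent to $i$ and is not a parent of any of its own ancestors. It therefore separates $(i,u)$ from $(j,u)$. ∎

Below the radius, each pair is thus either separable at zero hops or not separable at all. If $|F|\le1$, neither condition can hold for a non-adjacent pair. With $|F|=2$, the fork $2\leftarrow1\to3$ with $F=\{2,3\}$ already has an inseparable pair.

## 6 Conclusion

The acyclification assumption behind cyclic RCD cannot be replaced by a larger fixed hop threshold. In the models studied here, with feedback on every attribute, a nonparametric learner must reach across the entire skeleton before it can determine more than marginal dependence. This holds under σ-faithfulness, causal sufficiency and unique solvability.

Our distributional lower bound is a worst-case result. Its variables are infinite-dimensional, and influence does not weaken with distance. It does not exclude local methods that assume linear mechanisms or decaying influence. For partial feedback we have characterized separability, and the corresponding classification of window distributions remains open.
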